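# NOISE-INDUCED CONVERGENCE OF THE CROSS-ENTROPY METHOD FOR CONTINUOUS STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cross-Entropy (CE) method without smoothing, mixing or importance weights. At iteration $k$ it draws $N_k$ points from a multivariate normal distribution, averages $M_k$ simulation observations at each, and refits the distribution to a fixed fraction of the best points. We assume nondecreasing allocation rules with $\sum_kN_k^{-1/2}<\infty$, and noise with a smooth, positive, rapidly decaying density that may depend on the solution. Consider smooth, strictly quasi-concave objectives with a single critical point and regular growth. We prove that, in every dimension, CE converges with probability one to the optimum of all such problems if and only if $M_k\to\infty$ and $\sum_k1/(k\sqrt{M_k})=\infty$. Averaging the noise away too quickly therefore destroys convergence. For additive noise, one observation per point suffices, and for suitable $N_k$ the error at a nondegenerate optimum is $O(T^{-1/3}\ln^2T)$ after $T$ observations. For additive normal noise, this extends with high probability to multi-extremal objectives with a unique nondegenerate global maximizer, provided the elite fraction is small and the samples are large.

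**Keywords:** stochastic optimization, cross-entropy method, observation allocation, premature convergence.

## 1. Introduction

When an objective function can only be estimated by simulation, a search method must decide how many observations to spend on each candidate solution. Convergence proofs for random search usually ask this number to grow fast enough that the noisy algorithm eventually behaves like its deterministic version. This paper shows that the Cross-Entropy (CE) method [21] is subject to a requirement in the opposite direction.

On continuous problems, CE repeatedly fits a normal distribution to the best of its own samples [17]. With exact function values it can stall: on a monotone slope the variance shrinks geometrically and the mean travels only a finite distance [9]. The usual remedies change the algorithm, by slowing the parameter update [15], [17], [19], injecting variance [22], or mixing in the initial distribution [16]. Convergence results for discrete problems can be found in [4].

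Hu, Fu and Marcus replaced the target distribution of CE by a prescribed sequence of reference distributions, first for deterministic problems [13] and then for stochastic ones [14]. Their Stochastic Model Reference Adaptive Search (SMRAS) converges globally. It uses importance weights and a mixture sampler, and in their examples the number of observations per point grows geometrically. They pointed out in [14] that CE itself had no version for general continuous stochastic problems, and they raised the questions of cheaper allocation rules and of convergence rates. Later, He et al. [12] studied how to divide observations among the samples of a CE iteration, and Goschin, Weinstein and Littman [8] showed that CE with noisy evaluations is driven by quantiles rather than means. For evolution strategies, convergence with a fixed number of observations is known when the noise vanishes at the optimum [3].

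In this paper, we determine exactly which nondecreasing observation allocation rules make the unmodified CE method converge. Let $M_k$ be the number of observations per point at iteration $k$. The deciding condition is

$$
\sum_{k=1}^\infty\frac1{k\sqrt{M_k}}=\infty. \tag{1}
$$

Under the smoothness, growth and sample size assumptions stated below, we prove the following.

1. CE converges with probability one (w.p.1) on all strictly quasi-concave problems with a single critical point if and only if $M_k\to\infty$ and (1) holds (Theorem 1 and Corollary 1). The rule $M_k=\lceil\ln^a(k+1)\rceil$ qualifies exactly when $0<a\le2$.
2. If (1) fails, then CE has a finite range on every strongly concave problem with bounded Hessian and additive normal noise (Theorem 2). This covers all polynomially or geometrically growing rules.
3. If $M_k$ is bounded, CE can collapse only onto a second-order critical point of a quantile of the observations. For additive noise, this is such a point of the objective. At a nondegenerate optimum and with suitable sample sizes, the error after $T$ observations is $O(T^{-1/3}\ln^2T)$ (Theorem 3 and Corollary 2).
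4. With additive normal noise, one observation per point, a small elite fraction and large samples, CE finds a unique nondegenerate global maximizer of a multi-extremal function with high probability (Theorem 4).

To our knowledge, no such characterization was known for CE on continuous stochastic problems. The noise level $M_k^{-1/2}$ acts as a temperature, and (1) resembles Hajek's cooling condition for simulated annealing [10]. The mechanism is different, since (1) is needed even for a concave quadratic. Noise blurs the selection of elite samples, so the variance cannot fall below order $1/(kM_k)$. Iteration $k$ can then gain about $1/(k\sqrt{M_k})$ in objective value, and (1) says that these gains can add up to any amount.

Section 2 describes the algorithm and analyzes one iteration. Section 3 contains the convergence theorems, Section 4 gives examples, and Section 5 discusses limitations and open questions.

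## 2. The Cross-Entropy Method with Noisy Observations

The problem is to find

$$
x^*\in\arg\max_{x\in\mathbb R^n}J(x),\qquad J(x)=E_\psi[\mathcal J(x,\psi)], \tag{2}
$$

from mutually independent observations of $\mathcal J(x,\psi)$. Throughout, $J$ is three times continuously differentiable, and its derivatives up to order three grow at most polynomially. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive constants that may change from line to line. In pathwise arguments they may depend on the sample path unless stated otherwise, but never on $k$.

**Assumption L1.** *The error $\mathcal J(x,\psi)-J(x)$ has a density $p(x,z)$. This density and its partial derivatives, of order at most three in $x$ and of any order in $z$, are continuous and are $O((1+|z|)^{-j})$ for every $j$, uniformly in $x$. Moreover, $\inf\{p(x,z):x\in\mathbb R^n,\ |z|\le K\}>0$ for every $K$.*

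We call the noise *additive* if $p$ does not depend on $x$. Assumption L1 holds, for example, for errors $\sigma(x)\psi$, where $\psi$ is a centered normal, logistic, Gumbel or finite normal mixture variable, and $\sigma$ is smooth, bounded with its derivatives, and bounded away from zero.

Let $\bar{\mathcal J}_M(x)$ be the average of $M$ observations at $x$, and define

$$
G_M(x,z)=P\big(\sqrt M(\bar{\mathcal J}_M(x)-J(x))>z\big),\qquad p_M=-\partial_zG_M .
$$

We need the following form of the local limit theorem.

**LEMMA 2.1.** *Under L1, the following hold uniformly in $M$, $x$ and $z$.*

*(a) The partial derivatives of $G_M$ up to order three are bounded, and so is the fourth moment of $p_M(x,\cdot)$.*

*(b) For every $K$ there is $c>0$ such that $p_M(x,z)\ge c$ when $|z|\le K$.*

*(c) $|G_{M+1}(x,z)-G_M(x,z)|\le CM^{-3/2}$.*

*Proof.* The moment bound is standard. Let $\chi(x,s)$ be the characteristic function of $p(x,\cdot)$, and put $\chi_M(x,t)=\chi(x,t/\sqrt M)^M$. Below, $j$ is arbitrarily large, and constants may depend on it.

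By L1, $\chi$ and its $x$-derivatives decay faster than any power of $s$. The $x$-derivatives are also $O(s^2)$, because the mass and mean of $p(x,\cdot)$ do not depend on $x$. The lower bound on $p$ gives $|\chi|\le1-c\min(s^2,1)$, and together with the decay this gives $|\chi|\le(1+cs^2)^{-j}$. We have $(1+ct^2/M)^M\ge1+ct^2$, and every factor of order $M$ produced by differentiating $\chi_M$ comes with an $x$-derivative of $\chi$, which is $O(t^2/M)$. Hence

$$
|\chi_M|\le C(1+t^2)^{-j},\qquad|\partial\chi_M|\le Ct^2(1+t^2)^{-j}
$$

for every $x$-derivative $\partial$ of order one to three. Differentiating the inversion formula

$$
G_M(x,z)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-itz}\chi_M(x,t)\big)\frac{dt}t
$$

proves (a).

By Fourier inversion and dominated convergence, $p_M(x,\cdot)$ approaches the centered normal density with the same variance, uniformly in $(x,z)$. These variances are bounded above and away from zero, so (b) holds for large $M$. For the remaining $M$ it follows from L1 by convolution.

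If $|t|\le c\sqrt M$, the derivative of $m\mapsto m\ln\chi(x,t/\sqrt m)$ on $[M,M+1]$ is $O(|t|^3M^{-3/2})$, since the quadratic term does not depend on $m$. Thus

$$
|\chi_{M+1}-\chi_M|\le CM^{-3/2}|t|^3(1+t^2)^{-j}.
$$

For $|t|>c\sqrt M$ this follows from the bound on $\chi_M$. The inversion formula now gives (c). $\square$

### 2.1. Algorithm Description

Let $f(\cdot,\theta)$ be the normal density with mean and covariance $\theta=(\mu,\Sigma)$. The algorithm is shown in Figure 1.

> **Initialization:** Choose $\rho\in(0,1)$, allocation rules $\{N_k\}$ and $\{M_k\}$, and $\theta_1$ with $\Sigma_1\succ0$.
>
> **For $k=1,2,\ldots$:**
> 1. **Sampling:** Draw $N_k$ independent points from $f(\cdot,\theta_k)$.
> 2. **Evaluation:** Average $M_k$ observations at each point.
> 3. **Selection:** Call the $\ell_k=\lceil\rho N_k\rceil$ points with the largest averages *elite*. Let $\gamma_k$ be the largest average among the other points.
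> 4. **Updating:** Let $\mu_{k+1}$ and $\Sigma_{k+1}$ be the mean and covariance of the empirical distribution of the elite points.

FIG. 1. *The CE method with noisy observations.*

**Assumption L2.** *The sequences $\{N_k\}$ and $\{M_k\}$ are deterministic and nondecreasing, $n<\ell_k<N_k$, and $\sum_kN_k^{-1/2}<\infty$.*

In particular, every $\Sigma_k$ is nonsingular w.p.1. We put $Q_k=\Sigma_k^{-1}$ and $\tau_k=M_k^{-1/2}$. The symbol $E_k$ denotes integration over an auxiliary vector $X=\mu_k+\Sigma_k^{1/2}\xi$, where $\xi$ is standard normal and the run of the algorithm is held fixed.

### 2.2. Selecting Elite Samples

The probability that an average taken at $x$ exceeds $\gamma_k$ is

$$
w_k(x)=G_{M_k}(x,z_k(x)),\qquad z_k(x)=\frac{\gamma_k-J(x)}{\tau_k}. \tag{3}
$$

Let $\rho_k=E_k[w_k(X)]$ and $g_k=w_kf(\cdot,\theta_k)/\rho_k$. In the terminology of [14], $g_k$ is the reference distribution implicit in the algorithm. Let $\theta_k^+=(\mu_k^+,\Sigma_k^+)$ be its mean and covariance. We measure the sampling error by

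$$
\epsilon_k=|\rho_k-\rho|+\|Q_k^{1/2}(\mu_{k+1}-\mu_k^+)\|+\|Q_k^{1/2}(\Sigma_{k+1}-\Sigma_k^+)Q_k^{1/2}\|.
$$

Let $\mathcal F_k$ be the history before iteration $k$.

**LEMMA 2.2.** *Assume L1 and L2. Given $\mathcal F_k$, the variable $\rho_k$ has the $\mathrm{Beta}(\ell_k+1,N_k-\ell_k)$ distribution, and*

$$
E[\mu_{k+1}-\mu_k^+\mid\mathcal F_k]=0,\qquad E[\epsilon_k^2\mid\mathcal F_k]\le C/N_k,
$$

*where $C$ depends only on $n$ and $\rho$. In particular, $\sum_k\epsilon_k<\infty$ w.p.1.*

*Proof.* The averages are i.i.d. with a continuous distribution, so $\rho_k$ is the $(\ell_k+1)$th smallest of $N_k$ independent uniform variables. This gives $E(\rho_k-\rho)^2\le C/N_k$ and $E[1/\rho_k]=N_k/\ell_k\le1/\rho$. Given $\mathcal F_k$ and $\gamma_k$, the elite points, listed in random order, are i.i.d. with density $g_k$. Under $g_k$, the fourth moment of $\xi$ is at most $C/\rho_k$. The last two terms of $\epsilon_k$ therefore have conditional second moments at most $C/(\rho_k\ell_k)$. Averaging over $\gamma_k$ finishes the proof. $\square$

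Put $m_k=Q_k^{1/2}(\mu_k^+-\mu_k)$ and $S_k=Q_k^{1/2}\Sigma_k^+Q_k^{1/2}$. Under $g_k$, each one-dimensional projection of $\xi$ has density at most $\phi/\rho_k$. Consequently,

$$
\|m_k\|\le C,\qquad cI\preceq S_k\preceq CI, \tag{4}
$$

$$
(1-C\epsilon_k)\Sigma_k^+\preceq\Sigma_{k+1}\preceq(1+C\epsilon_k)\Sigma_k^+, \tag{5}
$$

with constants that depend only on a lower bound for $\rho_k$.

### 2.3. Parameter Updating

Let $b_k$ and $A_k$ be the gradient and Hessian of $y\mapsto\ln E_k[w_k(X+y)]$ at zero:

$$
b_k=E_k[\nabla w_k]/\rho_k,\qquad A_k=E_k[\nabla^2w_k]/\rho_k-b_kb_k^T.
$$

Gaussian integration by parts gives

$$
\mu_k^+=\mu_k+\Sigma_kb_k,\qquad\Sigma_k^+=\Sigma_k+\Sigma_kA_k\Sigma_k. \tag{6}
$$

Write $Q_k^+=(\Sigma_k^+)^{-1}$. The identity $S^{-1}=I-(S-I)+(S-I)S^{-1}(S-I)$ yields

$$
Q_k^+-Q_k=-A_k+A_k\Sigma_k^{1/2}S_k^{-1}\Sigma_k^{1/2}A_k. \tag{7}
$$

The next lemma shows that noise limits the speed at which the distribution can collapse.

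**LEMMA 2.3.** *Under L1 and L2, w.p.1 on the event that $\{\theta_k\}$ is bounded, $\|Q_k\|\le CkM_k$ for all $k$.*

*Proof.* By (3), Lemma 2.1(a) and polynomial growth, $E_k\|\nabla w_k\|^2\le CM_k$ and $E_k\|\nabla^2w_k\|\le CM_k$. Hence $\|A_k\|\le CM_k$. Integration by parts also gives

$$
\Sigma_k^{1/2}A_k=E_k[\xi\,\nabla w_k^T]/\rho_k-m_kb_k^T,
$$

which has norm at most $C\sqrt{M_k}$. By (4), (5) and (7), $\|Q_{k+1}\|\le(1+C\epsilon_k)(\|Q_k\|+CM_k)$ for large $k$. The claim follows because $\sum_k\epsilon_k<\infty$ and $M_k$ is nondecreasing. $\square$

## 3. Convergence Analysis

We use two assumptions on the objective.

**A1.** *$J$ has a unique global maximizer $x^*$, and for some $\nu\ge1$,*

$$
J(x)\le C-c\|x\|^\nu,\qquad\|\nabla J(x)\|\le C(1+\|x\|)^{\nu-1}.
$$

**A2.** *$J$ is strictly quasi-concave, and $x^*$ is its only critical point.*

Write $J^*=J(x^*)$ and $h(x)=\nabla J(x)^T(x^*-x)$. Under A2, $h(x)>0$ for $x\ne x^*$. Indeed, the convex set $\{J\ge J(x)\}$ contains $x^*$ in its interior and has $\nabla J(x)\ne0$ as an inward normal at $x$.

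### 3.1. Sufficiency of Slow Averaging

Let $D_k$ be the Kullback-Leibler divergence of $f(\cdot,\theta_k^+)$ from $f(\cdot,\theta_k)$. By (4),

$$
D_k=\tfrac12\big(\|m_k\|^2+\operatorname{tr}S_k-n-\ln\det S_k\big)\ge c\big(\|m_k\|^2+\|S_k-I\|^2\big). \tag{8}
$$

We first show that the thresholds rise by an amount of order $\tau_kD_k$, up to summable errors. The use of Jensen's inequality in the proof is due to Dayan and Hinton [5] and to Akimoto and Ollivier [1], who derived quantile improvement for deterministic objectives and infinite samples. Noise makes the improvement quantitative.

**LEMMA 3.1.** *Under L1, L2 and A1, w.p.1 the sequence $\{\theta_k\}$ is bounded, $\gamma_k$ has a finite limit $\gamma_\infty$, and $\sum_k\tau_kD_k<\infty$.*

*Proof.* Put

$$
a_k=\sum_{M_k\le M<M_{k+1}}M^{-9/8},\qquad\beta_k=\epsilon_k+\epsilon_{k+1}+a_k,
$$

so that $\sum_k\beta_k<\infty$ w.p.1. We consider indices for which $\beta_k$ is below a sufficiently small constant. This constant and all others in the proof depend only on the problem and on $\rho$. Let $H_{\theta,M}(t)=P(\bar{\mathcal J}_M(X)>t)$ for $X\sim f(\cdot,\theta)$.

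*Step 1: the ideal update.* The function $\ln(f(\cdot,\theta_k^+)/f(\cdot,\theta_k))$ is quadratic, so its mean under $g_k$ equals its mean under $f(\cdot,\theta_k^+)$, which is $D_k$. By Jensen's inequality,

$$
H_{\theta_k^+,M_k}(\gamma_k)=\rho_kE_{g_k}\Big[\frac{f(X,\theta_k^+)}{f(X,\theta_k)}\Big]\ge\rho_ke^{D_k}.
$$

By Lemma 2.1(a), $H_{\theta,M_k}$ has Lipschitz constant $C/\tau_k$. Therefore $H_{\theta_k^+,M_k}(\gamma_k+c\tau_kD_k)\ge\rho_k$.

*Step 2: perturbations.* By (4) and Pinsker's inequality, replacing $\theta_k^+$ by $\theta_{k+1}$ changes $H$ by at most $C\epsilon_k$. We also have

$$
G_{M+1}\big(x,\sqrt{M+1}\,(t-M^{-9/8})\big)\ge G_M(x,\sqrt M\,t)-CM^{-3/2}.
$$

For $t\le M^{-1/8}$, this follows from Lemma 2.1(c), because the second argument on the left is then at most $\sqrt Mt$. For larger $t$, the fourth moment bound makes the right side nonpositive. Applying the inequality for $M_k\le M<M_{k+1}$, we obtain

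$$
H_{\theta_{k+1},M_{k+1}}(t_k)\ge\rho_{k+1}-C\beta_k,\qquad t_k:=\gamma_k+c\tau_kD_k-a_k.
$$

*Step 3: from probabilities to thresholds.* Put $r_k=1+\|\mu_k\|+\|\Sigma_k\|^{1/2}$. We claim that

$$
t_k-\gamma_{k+1}\le Cr_{k+1}^\nu\beta_k.
$$

We may assume $t_k>\gamma_{k+1}$. Write a generic average of iteration $k+1$ as

$$
Y=J(\mu_{k+1}+\Sigma_{k+1}^{1/2}\xi)+\tau_{k+1}Z.
$$

The events $Y\le\gamma_{k+1}$ and $Y>t_k$ have probabilities at least $(1-\rho)/2$ and $\rho/2$, while $P(\gamma_{k+1}<Y\le t_k)\le C\beta_k$. Fix a ball in $\mathbb R^{n+1}$ that contains $(\xi,Z)$ with probability at least $1-\min(\rho,1-\rho)/4$. On this ball, the density of $(\xi,Z)$ lies between two positive constants by Lemma 2.1, and $Y$ has Lipschitz constant $Cr_{k+1}^\nu$ by A1.

Let $\bar Y$ be $Y$ clipped to $[\gamma_{k+1},t_k]$. It takes each endpoint value on a subset of the ball of volume at least $c$. The $L^1$ Poincaré inequality on the ball gives

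$$
c(t_k-\gamma_{k+1})\le\int\|\nabla\bar Y\|\le Cr_{k+1}^\nu\beta_k,
$$

as claimed.

*Step 4: stability.* By Chebyshev's inequality, there is $K$ such that $f(\cdot,\theta_k)$ gives mass at least $\rho/4$ to $\{J\ge\gamma_k-K\}$ whenever $\rho_k\ge\rho/2$. Then $u_k:=J^*+K+1-\gamma_k\ge1$. By A1, this set lies in a ball of radius $Cu_k^{1/\nu}$ about the origin. A normal distribution that gives mass at least $\rho/4$ to such a ball has $r_k\le Cu_k^{1/\nu}$. Step 3 now yields

$$
(1-C\beta_k)u_{k+1}\le u_k-c\tau_kD_k+a_k. \tag{9}
$$

Since $\beta_k$ and $a_k$ are summable, $u_k$ converges and $\sum_k\tau_kD_k<\infty$. Boundedness of $r_k$ follows. $\square$

Condition (1) enters through the next lemma.

**LEMMA 3.2.** *Assume L1, L2, A1 and (1). Suppose that $M_k\to\infty$ or that the noise is additive. Then the following hold w.p.1.*

*(a) Along some subsequence, $D_k\to0$, $\theta_k$ converges to a limit $\theta_\infty$ with possibly singular covariance, and*

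$$
E_k\big[p_{M_k}(X,z_k(X))\,h(X)\big]\to0. \tag{10}
$$

*(b) If $(x^*,0)$ is a limit point of $\{\theta_k\}$, then $\theta_k\to(x^*,0)$.*

*Proof.* (a) By Lemma 3.1 and (1), there is a subsequence on which $kD_k\to0$ and $\theta_k$ converges. On it, (8) gives

$$
\|E_k[w_k\xi]\|+\big|E_k[w_k(n-\|\xi\|^2)]\big|\le C\sqrt{D_k}=o(k^{-1/2}). \tag{11}
$$

Integration by parts and Lemma 2.3 then give

$$
E_k[\nabla w_k^T(x^*-X)]=E_k[w_k\xi]^TQ_k^{1/2}(x^*-\mu_k)+E_k[w_k(n-\|\xi\|^2)]=o(1/\tau_k).
$$

By (3), $\tau_k\nabla w_k=p_{M_k}\nabla J+\tau_k\nabla_xG_{M_k}$. The last term vanishes for additive noise, and tends to zero uniformly if $M_k\to\infty$. This proves (10).

(b) Let $\theta$ be any limit point. If $M_k\to\infty$, the limit point $(x^*,0)$ shows that $\gamma_\infty=J^*$. By weak convergence, $P_\theta(J(X)\ge J^*)\ge\rho$. So the normal law with parameter $\theta$ has an atom at $x^*$, which forces $\theta=(x^*,0)$.

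Otherwise, $M_k=M$ eventually and $G_M$ does not depend on $x$. Taking limits in the definition of $\rho_k$ along the two subsequences gives

$$
G_M\big(\sqrt M(\gamma_\infty-J^*)\big)=\rho=E_\theta\,G_M\big(\sqrt M(\gamma_\infty-J(X))\big).
$$

Since $G_M$ is strictly decreasing, $J(X)=J^*$ almost surely under $\theta$. $\square$

To use (10) when $M_k\to\infty$, we must exclude the possibility that $p_{M_k}(X,z_k(X))$ itself becomes small. For this we show that a quasi-concave selection rule that barely changes the first two moments is nearly constant. Related statements for a single convex set appear in learning theory [6].

**LEMMA 3.3.** *Let $W_j:\mathbb R^n\to[0,1]$ be continuous and quasi-concave, and let $\xi$ be standard normal. If $E[W_j(\xi)\xi]\to0$ and $E[W_j(\xi)(n-\|\xi\|^2)]\to0$, then $\operatorname{Var}W_j(\xi)\to0$.*

*Proof.* Convex subsets of a ball have uniformly bounded perimeter. By the coarea formula, the $W_j$ have uniformly bounded variation on each ball. Every subsequence therefore has a further subsequence that converges almost everywhere. Its lower limit $W$ is quasi-concave, and it suffices to show that $W$ is almost everywhere constant.

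Suppose not. The sets $K_t=\{W>t\}$ are convex and nested, and $\mathcal I=\{t:0<P(\xi\in K_t)<1\}$ is an interval of positive length. Define

$$
v(t)=E\big[\mathbf 1_{K_t}(\xi)\,(\xi,\ n-\|\xi\|^2)\big]\in\mathbb R^{n+1}.
$$

This vanishes off $\mathcal I$, so the hypothesis gives $\int_{\mathcal I}v(t)\,dt=0$. Let $\phi_n$ be the density of $\xi$. For $t\in\mathcal I$ and $y\in\operatorname{int}K_t$, the divergence theorem gives

$$
v(t)^T(y,1)=\int_{K_t}\operatorname{div}\big((x-y)\phi_n(x)\big)\,dx=\int_{\partial K_t}(x-y)^T\mathbf n(x)\,\phi_n(x)\,dS>0,
$$

where $\mathbf n$ is the outward normal. Thus $v(t)$ belongs to

$$
\mathcal C=\bigcup_{s\in\mathcal I}\{v:\ v^T(y,1)>0\ \text{ for all }y\in\operatorname{int}K_s\}.
$$

This is a nested union of convex sets, so it is convex. It does not contain zero, because each $K_s$ has nonempty interior. In finite dimensions, the average of an integrable function with values in a convex set lies in that set. This contradicts $\int_{\mathcal I}v(t)\,dt=0$. $\square$

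**THEOREM 1.** *Assume L1, L2, A1, A2 and (1). If $M_k\to\infty$, or if the noise is additive, then for every $\rho$ and every $\theta_1$,*

$$
\mu_k\to x^*\quad\text{and}\quad\Sigma_k\to0\qquad w.p.1.
$$

*Proof.* Work along the subsequence of Lemma 3.2(a). It suffices to show that the laws of $z_k(X)$ under $f(\cdot,\theta_k)$ are tight. Indeed, (10), Lemma 2.1(b) and $h\ge0$ then imply that $h(X)\to0$ in probability. Hence $\theta_\infty=(x^*,0)$, and Lemma 3.2(b) applies.

If $M_k$ is bounded, tightness follows from Lemma 3.1. Suppose that $M_k\to\infty$, and put $\tilde w_k(x)=G_{M_k}(\mu_k,z_k(x))$. This is a nondecreasing function of $J(x)$, so it is quasi-concave.

We claim that $E_k|w_k-\tilde w_k|\to0$. If $\Sigma_\infty=0$, this follows from $|w_k(x)-\tilde w_k(x)|\le C\|x-\mu_k\|$. If $\Sigma_\infty\ne0$, then $P_{\theta_\infty}(J(X)=\gamma_\infty)=0$, because by A2 every line meets $\{J=\gamma_\infty\}$ in at most two points. Hence $|z_k(X)|\to\infty$ in probability. The claim follows because $G_M(x,z)$ tends to $1$ and $0$ as $z\to-\infty$ and $z\to\infty$, uniformly in $M$ and $x$.

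By the claim and (11), Lemma 3.3 applies to $\xi\mapsto\tilde w_k(\mu_k+\Sigma_k^{1/2}\xi)$. Thus $\tilde w_k(X)\to\rho$ in probability. Since $0<\rho<1$, the same uniform limits show that $z_k(X)$ is tight. $\square$

### 3.2. Necessity of Slow Averaging

We use two inequalities for a nondegenerate Gaussian measure $\Gamma$.

- *Ehrhard's inequality* [7]. For convex sets $K_0,K_1$, the function $t\mapsto\Phi^{-1}(\Gamma((1-t)K_0+tK_1))$ is concave on $[0,1]$.
- *Hargé's inequality* [11]. If $X$ has law $\Gamma$ and $X'$ has a log-concave density with respect to $\Gamma$, then $EF(X'-EX')\le EF(X-EX)$ for every convex $F$ for which the expectations exist.

**THEOREM 2.** *Assume L2, additive normal noise, and $-L_+I\preceq\nabla^2J\preceq-L_-I$ with $L_->0$. Suppose that the series in (1) converges. For all $\varepsilon>0$ and $s_0>0$, there is $R<\infty$ such that, for every $\mu_1$ and every $\Sigma_1$ with $\|\Sigma_1\|\le s_0$,*

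$$
P\Big(\inf_k\|\mu_k-x^*\|\ge\sqrt{L_-/L_+}\,\|\mu_1-x^*\|-R\Big)\ge1-\varepsilon.
$$

*Moreover, $P(\mu_k\to x^*)<1$ for every $\theta_1$.*

*Proof.* Rescale so that the noise has variance one. By Lemma 2.2, there is $\eta>0$, independent of $\theta_1$, such that with probability at least $1-\varepsilon$,

$$
\eta\le\rho_k\le1-\eta\ \text{ for all }k,\qquad\sum_k\epsilon_k\le1/\eta.
$$

We work on this event. All constants below are deterministic, and depend on $\theta_1$ only through $s_0$. Define

$$
U_k=J^*-E_kJ,\quad v_k=E_k\nabla J,\quad s_k=\|\Sigma_k^{1/2}v_k\|,
$$

$$
\delta_k=\mu_k^+-\mu_k,\quad\pi_k=v_k^T\delta_k,\quad\kappa_k=\operatorname{tr}(\Sigma_k-\Sigma_k^+).
$$

The quantity $\pi_k$ is the first-order gain of iteration $k$. We bound the total gain.

*Step 1: movement consumes variance.* The quantity $E_k[w_k(X+y)]$ is the Gaussian measure of a translate of the convex set $\{(x,z):J(x)+\tau_kz>\gamma_k\}$. By Ehrhard's inequality, it equals $\Phi(F(y))$ with $F$ concave. Put $\Lambda=\ln\Phi$, so that $\Lambda'>0>\Lambda''$. Evaluating at $F(0)=\Phi^{-1}(\rho_k)$, we get

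$$
b_k=\Lambda'\nabla F,\qquad A_k=\Lambda'\nabla^2F+\Lambda''\nabla F\nabla F^T\preceq-c\,b_kb_k^T.
$$

By (6),

$$
\Sigma_k^+\preceq\Sigma_k-c\,\delta_k\delta_k^T. \tag{12}
$$

Together with (5), this gives $\|\Sigma_k\|\le C$, $\kappa_k\ge0$ and, by telescoping, $\sum_k\kappa_k\le C$.

The function $E_\theta J$ is concave in $\mu$, and its gradient in $\Sigma$ is $\frac12E_\theta\nabla^2J$. Changing first the mean and then the covariance gives

$$
U_k-U_{k+1}\le\pi_k+C\kappa_k+C\epsilon_k(1+\|v_k\|). \tag{13}
$$

*Step 2: selection has a minimum strength.* We show that

$$
\pi_k+\frac{L_+}2\kappa_k\ \ge\ E_{g_k}J-E_kJ\ \ge\ \frac{c\,s_k^2}{s_k+\tau_k}. \tag{14}
$$

The function $w_k=\Phi((J-\gamma_k)/\tau_k)$ is log-concave. Hargé's inequality for the convex function $y\mapsto J(\mu_k^++y)+L_+\|y\|^2/2$ gives

$$
E_{g_k}J\le E_kJ(X+\delta_k)+L_+\kappa_k/2.
$$

Concavity of $J$ now gives the first inequality in (14).

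For the second, let $V=J(X)-E_kJ$ and $\varsigma^2=E_kV^2$. Bessel's inequality for the Hermite polynomials of degrees one and two gives $\varsigma^2\ge s_k^2+L_-^2\|\Sigma_k\|^2/2$. Taylor's formula gives

$$
|V-v_k^T(X-\mu_k)|\le C\|\Sigma_k\|(1+\|\xi\|^2).
$$

Hence $E_kV^4\le C\varsigma^4$, and Hölder's inequality gives $E_k|V|\ge c\varsigma$. Since $E_{g_k}J-E_kJ=E_k[Vw_k]/\rho_k$ and $\varsigma\ge s_k$, it suffices to show that $E_k[Vw_k]\ge c\varsigma^2/(\varsigma+\tau_k)$.

Let $Y=V+\tau_kZ$, where $Z$ is an independent standard normal variable. The integral of $Y$ over its upper tail of probability $r$ is concave in $r$. It vanishes at $r=0$ and $r=1$, and its maximum is $E|Y|/2\ge E_k|V|/2$. Taking $r=\rho_k$ gives $E_k[Vw_k]\ge c_1\varsigma-\tau_k$ for some $c_1>0$. This settles the case $\varsigma\ge2\tau_k/c_1$.

In the other case, Chebyshev's inequality gives $|\gamma_k-E_kJ|\le C\tau_k$. For fixed $K$, the slope of $w_k$ as a function of $V$ is then at least $c/\tau_k$ on $|V|\le K\varsigma$. With an independent copy $(V',w_k')$,

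$$
E_k[Vw_k]=\tfrac12E[(V-V')(w_k-w_k')]\ge\frac c{\tau_k}E\big[(V-V')^2;\ |V|,|V'|\le K\varsigma\big].
$$

By the fourth moment bound, the last expectation is at least $\varsigma^2$ when $K$ is large. This proves (14).

Call $k$ *productive* if $\pi_k>L_+\kappa_k/2$ and $s_k>k^{-2}$. Since $\pi_k\le Cs_k$ by (4), the other indices contribute at most $C$ to $\sum_k\max(\pi_k,0)$. For productive indices, (14) gives

$$
\pi_k\le C(s_k+\tau_k)\frac{\pi_k^2}{s_k^2}. \tag{15}
$$

*Step 3: the available variance is limited.* We use a log-determinant potential, as in the analysis of least squares [18]. Fix a horizon $k_0$, restrict all sums to $k\le k_0$, and put $B=1+\max_{k\le k_0}\|v_k\|$. For $r>0$, let $\Psi(\Sigma)=\ln\det(I+B^2\Sigma/r^2)$. By concavity of $\Psi$, (12) and the Cauchy-Schwarz inequality,

$$
\Psi(\Sigma_k)-\Psi(\Sigma_k^+)\ge c\,\delta_k^T\big(\Sigma_k+(r/B)^2I\big)^{-1}\delta_k\ge\frac{c\,\pi_k^2}{s_k^2+r^2}.
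$$

Also, $\Psi(\Sigma_{k+1})\le\Psi(\Sigma_k^+)+C\epsilon_k$ by (5). Telescoping gives

$$
\sum_{k:\ s_k\ge r}\frac{\pi_k^2}{s_k^2}\le C\ln(2+B/r). \tag{16}
$$

Since $s_k\le CB$, integrating (16) over $0<r\le CB$ gives

$$
\sum_{k\text{ productive}}s_k\frac{\pi_k^2}{s_k^2}\le CB.
$$

Next, (16) with $r=j^{-2}$ bounds the sum of $\pi_k^2/s_k^2$ over productive $k\le j$ by $C\ln(2B)+C\sum_{k\le j}1/k$. As $\tau_k$ is nonincreasing, summation by parts yields

$$
\sum_{k\text{ productive}}\tau_k\frac{\pi_k^2}{s_k^2}\le C\ln(2B)+C\sum_k\frac{\tau_k}k\le CB.
$$

This is the only place where convergence of the series is used. By (13) and (15), we conclude that $\sum_k\max(U_k-U_{k+1},0)\le CB$.

*Step 4: conclusion.* Let $\bar U=\max_{k\le k_0}U_k$. Since $\|v_k\|^2\le2L_+U_k$, we have $U_{k_0}\ge\bar U-C(1+\sqrt{\bar U})$. Therefore

$$
\sqrt{U_{k_0}}\ge\sqrt{\bar U}-C\ge\sqrt{U_1}-C.
$$

The first assertion follows from $2U_1\ge L_-\|\mu_1-x^*\|^2$ and $2U_{k_0}\le L_+\|\mu_{k_0}-x^*\|^2+C$.

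For the second assertion, note that with positive probability all samples of the first iteration fall in any prescribed unit ball. Then $\mu_2$ lies in this ball and $\|\Sigma_2\|\le1$. Choose the ball far from $x^*$, and apply the first assertion from iteration 2 onward. $\square$

### 3.3. Bounded Allocation Rules and the Rate of Convergence

Suppose that $M_k=M$ for large $k$. Put $W(x,t)=P(\bar{\mathcal J}_M(x)>t)$, and define $q$ and $\lambda$ by

$$
W(x,q(x))=\rho,\qquad\lambda(x)=-\partial_tW(x,q(x))/\rho>0.
$$

By the implicit function theorem, $q$ is three times continuously differentiable. For additive noise, $q-J$ is constant. The appearance of the quantile $q$ below agrees with the findings of [8]. The theorem uses neither A1 nor A2.

**THEOREM 3.** *Assume L1 and L2, and let $M_k$ be bounded. Then, w.p.1 on the event that $\theta_k\to(\bar x,0)$ for some point $\bar x$,*

$$
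\nabla q(\bar x)=0,\qquad k^{-1}\Sigma_k^{-1}\to-\lambda(\bar x)\nabla^2q(\bar x).
$$

*In particular, $\nabla^2q(\bar x)\preceq0$. If this matrix is nonsingular, then $\|\mu_k-\bar x\|=O(k^{-1}\ln k)$.*

*Proof.* On the stated event, $\gamma_k\to\bar\gamma:=q(\bar x)$. Hence

$$
b_k\to b:=\nabla_xW(\bar x,\bar\gamma)/\rho=\lambda(\bar x)\nabla q(\bar x),\qquad A_k\to A:=\nabla_x^2W(\bar x,\bar\gamma)/\rho-bb^T.
$$

By (7), $Q_k^+-Q_k\to-A$. By (5) and Lemma 2.3, $\|Q_{k+1}-Q_k^+\|\le Ck\epsilon_k$ for large $k$. Kronecker's lemma gives $\sum_{j\le k}j\epsilon_j=o(k)$, so $Q_k/k\to-A$.

Put $d_k=\mu_k-\bar x$, $y_k=Q_kd_k$ and $\zeta_k=Q_k(\mu_{k+1}-\mu_k^+)$. By (6),

$$
y_{k+1}-y_k=b_k+\zeta_k+(Q_{k+1}-Q_k)d_{k+1}. \tag{17}
$$

We have $y_k=o(k)$, $d_k\to0$ and $\|\zeta_k\|\le C\sqrt k\,\epsilon_k$. Summing (17) and dividing by $k$ shows that $b=0$. Differentiating $W(x,q(x))=\rho$ twice now gives $A=\lambda(\bar x)\nabla^2q(\bar x)$. This proves the first assertions.

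Let $A$ be nonsingular, so that $\|\Sigma_k\|=O(1/k)$ and $\|d_k\|\le C\|y_k\|/k$. Put $\omega_k=\|d_k\|^2+1/k+\epsilon_k$. Since $\nabla_xW(\bar x,\bar\gamma)=0$, we have $E_kW(X,\bar\gamma)=\rho_k+O(\omega_k)$. The slope of $t\mapsto E_kW(X,t)$ is bounded away from zero near $\bar\gamma$, so $\gamma_k-\bar\gamma=O(\omega_k)$. Taylor's formula, (6) and (7) then give

$$
b_k=Ad_k+O(\omega_k),\qquad Q_k^+-Q_k=-A+O(\sqrt{\omega_k}),\qquad d_{k+1}=d_k+O(\omega_k).
$$

The terms linear in $d_k$ cancel in (17), leaving

$$
y_{k+1}-y_k=\zeta_k+O\big(\omega_k+\epsilon_k\|y_{k+1}\|\big).
$$

By Lemma 2.2, the $\zeta_k$ have conditional mean zero and conditional second moments at most $C\|Q_k\|/N_k$. By L2, $kN_k^{-1/2}$ is bounded, so $\sum_kk/N_k<\infty$. The martingale convergence theorem shows that $\sum_k\zeta_k$ converges w.p.1 on our event. Therefore, for $k\ge2$,

$$
\|y_k\|\le C\ln k+C\sum_{j=2}^k\Big(\epsilon_{j-1}+\frac{\|d_j\|}j\Big)\|y_j\|.
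$$

For large $k$, the term $j=k$ can be absorbed on the left. Gronwall's inequality gives

$$
\|y_k\|\le C\ln k\,\exp\Big(C\sum_{j\le k}\|d_j\|/j\Big).
$$

Since $d_j\to0$, the right side is $k^{o(1)}$. It follows that $\sum_j\|d_j\|/j<\infty$, and hence $\|y_k\|=O(\ln k)$. $\square$

We can now state the characterization.

**COROLLARY 1.** *Fix $n$, $\rho$, $\theta_1$ and allocation rules satisfying L2. Then $\theta_k\to(x^*,0)$ w.p.1 for every problem satisfying L1, A1 and A2 if and only if*

$$
M_k\to\infty\qquad\text{and}\qquad\sum_k\frac1{k\sqrt{M_k}}=\infty.
$$

*For the subclass of problems with additive noise, the second condition alone is necessary and sufficient.*

*Proof.* Sufficiency is Theorem 1. Theorem 2, applied to $J(x)=-\|x\|^2$, shows that (1) is necessary in both classes.

Finally, suppose that $M_k=M$ eventually. Take the same $J$ with error $(2+\sin x_1)\psi$, where the $(1-\rho)$-quantile $z$ of an average of $M$ copies of $\psi$ is nonzero. A normal $\psi$ has this property if $\rho\ne1/2$. If $\rho=1/2$, use a centered mixture of two normal laws with almost all its mass near $1$. Then $q(x)=J(x)+z(2+\sin x_1)$, so $\nabla q(0)\ne0$. By Theorem 3, convergence to $(x^*,0)$ has probability zero. $\square$

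### 3.4. Multi-Extremal Problems

For a small elite fraction, A2 can be replaced by a local condition.

**THEOREM 4.** *Assume A1, $\nabla^2J(x^*)\prec0$, additive normal noise, and $M_k\equiv1$. For every $\theta_1$ there is $\rho_0>0$ with the following property. For each $\rho<\rho_0$ there is a constant $C$ such that, for all $\{N_k\}$ satisfying L2,*

$$
P\big(\theta_k\to(x^*,0)\big)\ge1-C\sum_kN_k^{-1/2}.
$$

*Proof.* Rescale so that the noise has variance one. Write $\Delta=J^*-J$ and $\bar\Phi=1-\Phi$, and define $z_\rho$ by $\bar\Phi(z_\rho)=\rho$. We choose the following constants, independently of $\rho$.

- Choose $R_0$ such that $h(x)>0$ for $0<\|x-x^*\|\le R_0$, and put $\Delta_0=\inf\{\Delta(x):\|x-x^*\|\ge R_0\}>0$.
- Choose $R\le R_0/2$ such that $\Delta(x)\le\Delta_0/3$ for $\|x-x^*\|\le2R$.
- Choose $0<\delta\le\Delta_0/3$ such that $\Delta(x)\ge2\delta$ for $\|x-x^*\|\ge R$.

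For small $\rho$,

$$
H_{\theta_1,1}(J^*+z_\rho-\delta/2)\ge P_{\theta_1}(\Delta(X)\le\delta/4)\,\bar\Phi(z_\rho-\delta/4)\ge2\rho.
$$

Thus $\gamma_1\ge J^*+z_\rho-\delta/2$ when $\epsilon_1<\rho$. In (9), the constants are deterministic and $a_k=0$. So there is $\eta>0$, independent of $\{N_k\}$, such that $\sum_k\epsilon_k\le\eta$ implies

$$
\bar z:=\gamma_\infty-J^*\ge z_\rho-\delta.
$$

By Lemma 2.2 and Markov's inequality, this event has the required probability. We work on it. By Lemma 3.2(a), some limit point $\theta_\infty$ satisfies

$$
E\,\bar\Phi(\bar z+\Delta(X))=\rho,\qquad E\big[\phi(\bar z+\Delta(X))\,h(X)\big]=0, \tag{18}
$$

where $X$ is normal with parameter $\theta_\infty$. By Lemma 3.2(b), it suffices to show that $X=x^*$ almost surely. The constants in the rest of the proof depend only on $J$, and $\bar z$ is large because $\rho$ is small.

Let $F(t)=P(\|X-x^*\|\le t)$, $F_0=F(R)$ and $F_1=F(2R)-F(R)$. The first equation in (18) gives

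$$
\bar\Phi(\bar z+\delta)\le\rho\le F_0\bar\Phi(\bar z)+\bar\Phi(\bar z+2\delta),
$$

so $F_0\ge ce^{-\bar z\delta}$. Normal laws, including singular ones, are log-concave, so $F$ is log-concave. Hence $F$ is absolutely continuous on $[2R,\infty)$, and there

$$
F'\le(\ln F)'\le\frac{F_1}{RF_0}.
$$

For $\|x-x^*\|\ge R_0$ we have $\phi(\bar z+\Delta)\le\phi(\bar z+\Delta_0)e^{-(\Delta-\Delta_0)}$. By A1, the supremum of $e^{-\Delta}|h|$ over $\|x-x^*\|=t$ is integrable in $t$. On the shell $R<\|x-x^*\|\le2R$ we have $h\ge c$, and $h>0$ out to radius $R_0$. Consequently,

$$
E\big[\phi(\bar z+\Delta)h;\ \|X-x^*\|>R\big]\ge F_1\Big(c\,\phi(\bar z+\Delta_0/3)-Ce^{\bar z\delta}\phi(\bar z+\Delta_0)\Big).
$$

The right side is nonnegative for large $\bar z$. By the second equation in (18), $h(X)=0$ almost surely on $\{\|X-x^*\|\le R\}$. This event has positive probability, so $X$ has an atom at $x^*$. Since $X$ is normal, $X=x^*$ almost surely. $\square$

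**COROLLARY 2.** *Assume L1 with additive noise, A1, and $\nabla^2J(x^*)\prec0$. Take $M_k\equiv1$ and $N_k=\lceil Nk^2\ln^3(k+1)\rceil$, with $N$ large enough for L2. Let $T$ be the number of observations used to compute $\mu_k$. Then*

$$
\|\mu_k-x^*\|=O(T^{-1/3}\ln^2T)
$$

*holds w.p.1 under A2. Without A2, it holds with probability at least $1-CN^{-1/2}$ if the noise is normal and $\rho<\rho_0$.*

*Proof.* We have $T\asymp k^3\ln^3k$. Combine Theorem 3 with Theorem 1 or Theorem 4. $\square$

**Remark 1:** The exponent $1/3$ is that of the minimax lower bound for locating the optimum of a three times differentiable function [20]. Corollary 2 is a pathwise statement for a fixed problem, and is not claimed to hold uniformly over a class. The algorithm uses no gain sequence or difference step: by Theorem 3, $k\Sigma_k$ converges to a multiple of the inverse Hessian.

## 4. Examples

**4.1. A Linear Slope.** The following calculation lies outside A1, but displays the mechanism. Let $n=1$ and $J(x)=x$, with normal noise of variance $\sigma^2$ and infinitely many samples. Put $\lambda=\phi(z_\rho)/\rho$ and $\kappa=\lambda(\lambda-z_\rho)\in(0,1)$. The classical formulas for truncation selection [2] give

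$$
\mu_{k+1}=\mu_k+\frac{\lambda\Sigma_k}{\sqrt{\Sigma_k+\sigma^2/M_k}},\qquad\Sigma_{k+1}=\Sigma_k-\frac{\kappa\Sigma_k^2}{\Sigma_k+\sigma^2/M_k}.
$$

If $\sigma=0$, the variance decays geometrically and $\mu_k$ has a finite limit. If $\sigma>0$ and $M_k\equiv M$, then

$$
\Sigma_k\sim\frac{\sigma^2}{\kappa Mk},\qquad\mu_k\sim\frac{\lambda\sigma}{\kappa\sqrt M}\ln k.
$$

Long-run progress is thus proportional to the noise that remains after averaging.

**4.2. Benchmark Functions.** Consider the Griewank and Pintér functions of [14], negated and defined on all of $\mathbb R^n$. Each is a constant plus a negative definite quadratic plus a smooth nonpositive function that vanishes at the origin. Their gradients grow at most linearly and their higher derivatives at most polynomially. They therefore satisfy A1 with $\nu=2$ and have a nondegenerate global maximizer. With the additive normal noise used in [14], Theorem 4 and Corollary 2 apply. The Rosenbrock and Goldstein-Price functions are polynomials, so Theorem 3 applies to them.

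The continuous experiments in [14] use $M_k=\lceil1.05M_{k-1}\rceil$. By Theorem 2, plain CE with this rule fails with positive probability even on a noisy concave quadratic, and with probability close to one from a distant start. This does not conflict with the convergence of SMRAS, which keeps sampling from its initial distribution.

**4.3. Deterministic Problems.** When $J$ can be evaluated exactly, one may add an independent normal variable to each value before ranking. The results above for additive noise then apply, under the same assumptions on $J$ and $\{N_k\}$. This device differs from the noisy CE method of [22], which enlarges the covariance directly.

## 5. Conclusions and Future Research

For smooth, strictly quasi-concave stochastic problems satisfying L1, A1 and A2, we have characterized the allocation rules, among those satisfying L2, under which plain CE converges. The number of observations per point must tend to infinity, so that the method optimizes the mean instead of a quantile. It must also grow slowly enough for (1) to hold, so that the method does not stall.

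Several questions remain open. Our results are asymptotic, and Section 4.1 indicates that reaching the optimum can take very long when the noise is small compared with the initial optimality gap. Finite-time bounds would be useful, as would a choice of artificial noise that shortens this phase. The elite fraction in Theorem 4 depends on the problem and may be very small. Finally, Theorem 2 concerns the unsmoothed update with deterministic allocation rules. Smoothing, adaptive allocation and bounded sample sizes may lead to different conditions.

## REFERENCES

[1] Y. AKIMOTO AND Y. OLLIVIER, *Objective improvement in information-geometric optimization*, Foundations of Genetic Algorithms XII, 2013; arXiv:1211.3831.

[2] M. G. BULMER, *The effect of selection on genetic variability*, The American Naturalist, 105(1971), pp. 201-211.

[3] M.-L. CAUWET, *Noisy optimization: convergence with a fixed number of resamplings*, arXiv:1404.2553, 2014.

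[4] A. COSTA, O. D. JONES, AND D. P. KROESE, *Convergence properties of the cross-entropy method for discrete optimization*, Operations Research Letters, 35(2007), pp. 573-580.

[5] P. DAYAN AND G. E. HINTON, *Using expectation-maximization for reinforcement learning*, Neural Computation, 9(1997), pp. 271-278.

[6] A. DE AND R. A. SERVEDIO, *Weak learning convex sets under normal distributions*, Proceedings of the Conference on Learning Theory, 2021.

[7] A. EHRHARD, *Symétrisation dans l'espace de Gauss*, Mathematica Scandinavica, 53(1983), pp. 281-301.

[8] S. GOSCHIN, A. WEINSTEIN, AND M. L. LITTMAN, *The cross-entropy method optimizes for quantiles*, Proceedings of the International Conference on Machine Learning, 2013.

[9] J. GRAHL, S. MINNER, AND F. ROTHLAUF, *Behaviour of UMDAc with truncation selection on monotonous functions*, Proceedings of the IEEE Congress on Evolutionary Computation, 2005.

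[10] B. HAJEK, *Cooling schedules for optimal annealing*, Mathematics of Operations Research, 13(1988), pp. 311-329.

[11] G. HARGÉ, *A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces*, Probability Theory and Related Fields, 130(2004), pp. 415-440.

[12] D. HE, L. H. LEE, C.-H. CHEN, M. C. FU, AND S. WASSERKRUG, *Simulation optimization using the cross-entropy method with optimal computing budget allocation*, ACM Transactions on Modeling and Computer Simulation, 20(2010), Article 4.

[13] J. HU, M. C. FU, AND S. I. MARCUS, *A model reference adaptive search method for global optimization*, Operations Research, 55(2007), pp. 549-568.

[14] J. HU, M. C. FU, AND S. I. MARCUS, *A model reference adaptive search method for stochastic global optimization*, Communications in Information and Systems, 8(2008), pp. 245-276.

[15] J. HU, P. HU, AND H. S. CHANG, *A stochastic approximation framework for a class of randomized optimization algorithms*, IEEE Transactions on Automatic Control, 57(2012), pp. 165-178.

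[16] A. G. JOSEPH AND S. BHATNAGAR, *A cross entropy based optimization algorithm with global convergence guarantees*, arXiv:1801.10291, 2018.

[17] D. P. KROESE, S. POROTSKY, AND R. Y. RUBINSTEIN, *The cross-entropy method for continuous multi-extremal optimization*, Methodology and Computing in Applied Probability, 8(2006), pp. 383-407.

[18] T. L. LAI AND C. Z. WEI, *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, Annals of Statistics, 10(1982), pp. 154-166.

[19] Y. OLLIVIER, L. ARNOLD, A. AUGER, AND N. HANSEN, *Information-geometric optimization algorithms: a unifying picture via invariance principles*, Journal of Machine Learning Research, 18(2017), pp. 1-65.

[20] B. T. POLYAK AND A. B. TSYBAKOV, *Optimal order of accuracy of search algorithms in stochastic optimization*, Problems of Information Transmission, 26(1990), pp. 126-133.

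[21] R. Y. RUBINSTEIN AND D. P. KROESE, *The Cross-Entropy Method*. Springer, New York, 2004.

[22] I. SZITA AND A. LŐRINCZ, *Learning Tetris using the noisy cross-entropy method*, Neural Computation, 18(2006), pp. 2936-2941.
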